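# Local Composite Quantile Smoothing with Mixed Data: The Exact Efficiency Bound and Its Attainment by Cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be gained over least squares, in nonparametric estimation of a conditional mean, by combining quantiles and pooling categories. We compute the exact local asymptotic minimax constant for integrated squared error when the conditional quantile curves have $m$ square-integrable derivatives in $p$ continuous covariates. We assume i.i.d. data, a continuous positive design density, mildly regular conditional densities and slightly more than two moments, but neither symmetry nor a location-scale form. The constant is Pinsker's, with the error variance replaced by a new functional of the error law. For non-normal laws this functional lies strictly between the variance and the inverse Fisher information, and it moves from the first to the second as $p/m$ increases from zero to infinity. A combination of local quantile and least squares fits, with all coefficients chosen by least squares cross-validation, attains the bound for every integer $m\ge1$. The same estimator attains the exact constants for location and location-scale submodels with finite information, and for classes in which the categories resemble each other.

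**Keywords:** Composite Quantile Regression, Mixed Data, Cross-validation, Efficiency Bound, Pinsker Constant.

**JEL Classifications:** C14; C21.

## 1 Introduction

Theory offers two different benchmarks for estimating a conditional mean. When the mean is parametric and the errors are otherwise unrestricted, weighted least squares is efficient and the relevant noise level is the variance $\sigma^2$; see Chamberlain (1987). When the error law is known, the relevant noise level is the inverse Fisher information $1/I$. Both benchmarks occur in the theory of exact nonparametric constants that began with Pinsker (1980); see Efromovich and Pinsker (1996); Efromovich (1996).

Composite quantile regression (CQR) aims to improve on the first benchmark without knowing the error law. Zou and Yuan (2008) introduce the method and Kai, Li, and Zou (2010) develop its local version. Sun, Gai, and Lin (2013) allow skewed errors in a location-scale model, and Zhao and Xiao (2014) choose weights that approach the Cramér–Rao bound. Linton and Xiao (2007) reach that bound by estimating the error density. Young, Shah, and Samworth (2026) remove independence and symmetry. Given a smooth consistent estimator of the conditional score, their estimator achieves the Fisher variance and is within a constant factor of a pointwise minimax bound.

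Huang and Lin (2018) join local CQR to the mixed-data kernels of Racine and Li (2004) and tune it by least squares cross-validation. Their theory assumes symmetric location-scale errors. They find efficiency gains in simulations, but note that they have no theoretical result on relative efficiency. Their work raises two questions. What is the largest gain available from quantiles and categories, when we know only that the quantile curves are smooth? Can least squares cross-validation deliver it?

This paper answers both questions. Write the model as

$$Y_i=Q(U_i|X_i),\qquad g(X_i)=\mathbb E(Y_i|X_i)=\int_0^1Q(\tau|X_i)\,d\tau,\qquad i=1,\dots,n,\tag{1}$$

where $Q$ is the conditional quantile function and $U_i$ is uniform on $(0,1)$ and independent of $X_i$. We study the worst-case risk over a Sobolev ball of quantile curves, within a small neighborhood of a fixed distribution. That distribution needs a continuous positive design density, mildly regular conditional densities and $2+\eta$ moments. We obtain the exact constant, and we show that one cross-validated estimator attains it without estimating a density or a score.

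When smoothness is the only restriction, neither classical benchmark is correct. The noise level of a conditional law $F$ is

$$\sigma_\gamma^2(F)=\frac{\gamma(\gamma+1)(\gamma+2)}2\int_0^1V_F(t)\,t^{\gamma-1}dt,\qquad \gamma=\frac pm,\tag{2}$$

where, for $Y\sim F$ and locally absolutely continuous $\psi$,

$$V_F(t)=\inf\big\{\operatorname{Var}\psi(Y):\ \mathbb E(\psi'(Y)-1)^2\le t^2\big\}.\tag{3}$$

For non-normal $F$ we prove that $1/I<\sigma_\gamma^2<\sigma^2$. Every linear smoother is then inefficient on the class, yet no estimator achieves the Fisher benchmark uniformly over it. The two classical answers are the limits $\gamma\to0$ and $\gamma\to\infty$.

Several of our tools come from earlier work. Belitser and Levit (1995) derive Pinsker bounds from the van Trees inequality. Linear aggregation on held-out data goes back to Nemirovski (2000), and Rigollet and Tsybakov (2007) use aggregation to reach Pinsker's constant for densities. Brown, Cai, and Zhou (2008) smooth binned medians. Ignatiadis, Saha, Sun, and Muralidharan (2023) regress held-out observations on order statistics in an empirical Bayes problem. Minimizing variance under a bias constraint, as in (3), is familiar from robust estimation; see Huber (1981); Armstrong and Kolesár (2021). To our knowledge, the bound itself, the functional (2) and their adaptive attainment are new.

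Section 2 gives the lower bound and Section 3 the estimator. Section 4 evaluates the bound in leading cases, and Section 5 concludes. Lemmas are in Appendix A and the remaining proofs in Appendix B.

## 2 The Efficiency Bound for Nonparametric Regression with Mixed Data

Let $X_i=(X_i^c,X_i^d)$ take values $(x,z)\in[0,1]^p\times\mathcal D$, where $\mathcal D$ is finite. Let $f(x,z)$ be its density and $D_x=\operatorname{diag}\{f(x,z)\}_{z\in\mathcal D}$. A prime on a function of $\tau$ denotes the derivative in $\tau$.

Put $H=L^2((0,1)\times\mathcal D)$ and regard $Q(x)=Q(\cdot|x,\cdot)$ as an element of $H$. Then $g(x)=MQ(x)$, where $M:H\to\mathbb R^{\mathcal D}$ integrates over $\tau$. We write $\mathcal H^k$ for $L^2$ Sobolev spaces and $\nabla^m$ for the array of all $p^m$ partial derivatives of order $m$ in $x$. Fix an integer $m\ge1$, a radius $L>0$ and a central quantile function $Q_0$. Its conditional laws are $F_{x,z}$, with means $g_0(x,z)$ and variances $\sigma_0^2(x,z)$.

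**Assumption 1.** The observations are i.i.d., and $f$ is continuous and positive.

**Assumption 2.** (i) $Q_0'>0$, and for every compact interval $J\subset(0,1)$ the map $x\mapsto Q_0(\cdot|x,z)$ is continuous into $\mathcal H^2(J)$; (ii) $\sup_{x,z}\int_0^1|Q_0|^{2+\eta}d\tau<\infty$ for some $\eta>0$; (iii) $x\mapsto Q_0(x)$ belongs to $\mathcal H^m([0,1]^p;H)$.

Call a finite-dimensional space $E\subset H$ *regular* if two conditions hold. First, each $v\in E$ is $C^1$ in $\tau$, with $|v'|\le C_vQ_0'$ everywhere. Second, for $v$ in a fixed neighborhood of zero in $E$, the laws with quantile functions $Q_0(\cdot|x,z)+v(\cdot,z)$ are differentiable in quadratic mean, with Fisher information jointly continuous in $(x,v)$.

**Assumption 3.** $G$ is a bounded operator on $H$ that either (a) is invertible, or (b) has finite rank and a regular range.

For $0<\delta<1$, let $\mathcal P(\delta)$ consist of the distributions with design density $f$ whose quantile function is $C^1$ in $\tau$ and satisfies

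$$Q=Q_0+Gu,\qquad u\in\mathcal H^m([0,1]^p;H),\qquad\int\|\nabla^mu(x)\|^2dx\le L^2,\tag{4}$$

$$|Q(\tfrac12|\cdot)-Q_0(\tfrac12|\cdot)|\le\delta,\qquad|Q'-Q_0'|\le\delta Q_0'.\tag{5}$$

The risk is $\operatorname{MISE}(\tilde g)=\mathbb E\|\tilde g-g\|_f^2$, where $\|\phi\|_f^2=\sum_z\int\phi(x,z)^2f(x,z)\,dx$.

**Remark 1.** The main case is $G=\mathrm{Id}$. Then (4) says only that the quantile curves are smooth on average over $\tau$. Other choices of $G$ express a location model, a location-scale model or similarity among categories; see Section 4. Condition (5) localizes the problem. Assumption 2 allows normal mixtures, Laplace, $t_3$, exponential and uniform errors, and shapes that change with the covariates.

A *weight* is a function $w(\tau)$ equal to a constant plus a dyadic step function with compact support in $(0,1)$. The constant will multiply a least squares fit, and the step function will multiply quantile fits. Its influence function is

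$$\psi_w(s|x,z)=\int_0^1w(\tau)Q_0'(\tau|x,z)\big(\tau-1\{s\le\tau\}\big)d\tau .$$

This has mean zero and derivative $wQ_0'$. In particular $\psi_1=Q_0-g_0$.

Let $\mathcal W$ be the set of matrices $W=(w_{zz'})$ of weights, acting on $H$ by $(Wv)_z=\sum_{z'}\int w_{zz'}(\tau)v(\tau,z')d\tau$. Define

$$\operatorname{var}_x(W)=\sum_{z,z'}\frac{f(x,z)}{f(x,z')}\int_0^1\psi_{w_{zz'}}(s|x,z')^2ds,$$

$$V_x(t)=\inf\big\{\operatorname{var}_x(W):\ W\in\mathcal W,\ \|D_x^{1/2}(W-M)G\|\le t\big\},\tag{6}$$

with the operator norm in the constraint. By Assumptions 1 and 2, $\operatorname{var}_x(W)$ is continuous in $x$. The function $V_x$ is convex and nonincreasing, hence continuous on $(0,\infty)$. Taking $W=M$ and $W=0$ shows that it is bounded and vanishes for large $t$, uniformly in $x$. Finally, let

$$A=\frac1{(2\pi)^p}\int_{[0,1]^p}\int_{\mathbb R^p}V_x(|\omega|^m)\,d\omega\,dx,$$

$$\mathcal R^*=\inf_{a>0}\big(L^2a^{2m}+Aa^{-p}\big)=\Big(1+\frac{2m}p\Big)L^{\frac{2p}{2m+p}}\Big(\frac{pA}{2m}\Big)^{\frac{2m}{2m+p}}.\tag{7}$$

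**Theorem 1.** *Under Assumptions 1, 2(i)–(ii) and 3, for every $\delta\in(0,1)$,*

$$\liminf_{n\to\infty}\ n^{\frac{2m}{2m+p}}\ \inf_{\tilde g}\ \sup_{\mathcal P(\delta)}\operatorname{MISE}(\tilde g)\ \ge\ \mathcal R^*.$$

*The infimum is over all estimators, including those that know $f,Q_0,G,m$ and $L$.*

*Proof.* Given in Appendix B. □

**Remark 2.** The variable $\omega$ is a frequency, and (6) is solved separately at each frequency. For $G=\mathrm{Id}$, low frequencies tolerate little bias, so their weights must be close to those of least squares. At higher frequencies the estimator shrinks in any case, and it gains by shrinking the less informative quantiles more.

## 3 Cross-validated Weight and Bandwidth Selection

Let $q$ be the power of two in $[\log n,2\log n)$. Split the sample into $q$ folds whose sizes differ by at most one. For each fold $v$, proceed as follows, breaking ties by any measurable rule.

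*Step 1: local fits.* Use the observations outside fold $v$. Take each bin width $b=1/\lceil e^{j/q}\rceil$, $0\le j\le q^2$, and each degree from $0$ to $q$. Partition $[0,1]^p$ into cubes of side $b$. In each cube and category, fit a polynomial of that degree by least squares, and by quantile regression at each level $\tau$. Truncate the fitted values to $[-\log n,\log n]$, and call the results $\bar g$ and $\hat Q(\tau|\cdot)$. Retain the curves

$$\bar g(\cdot,z'),\qquad\int_{k/q}^{(k+1)/q}\hat Q(\tau|\cdot,z')\,d\tau,\qquad1\le k\le q-2,\quad z'\in\mathcal D,$$

extended by zero outside $[0,1]^p$.

*Step 2: candidates.* For each retained curve $Z$, take $Z$ itself and the moving averages

$$x\mapsto\int_{[0,1]^p}Z\big(x+b(j+y)\big)dy,\qquad j\in\{-q,\dots,q\}^p.$$

Multiply each of these by the indicator of a category and the indicator of a dyadic cube of side $1/q$. Let $\mathcal F_v$ be the span of all such products. Its dimension is $O(q^{2p+4})$.

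*Step 3: cross-validation.* Minimize $\sum_{i\in\text{fold }v}(Y_i-\phi(X_i))^2$ over $\phi\in\mathcal F_v$. Truncate the minimizer to $[-\log n,\log n]$ to obtain $\hat g_v$.

The estimator is $\hat g=q^{-1}\sum_v\hat g_v$. One linear regression per fold thus selects the quantile weights, the kernels, the bandwidths and the pooling across categories.

**Proposition 1.** *Suppose that the data are i.i.d., $|g|\le\log n$ and $\operatorname{Var}(Y|X)\le\log^2n$. For every $\epsilon>0$ there is a constant $C=C(\epsilon,p,|\mathcal D|)$ such that*

$$\operatorname{MISE}(\hat g)\le(1+\epsilon)\max_v\ \mathbb E\inf_{\phi\in\mathcal F_v}\|\phi-g\|_f^2+C\frac{(\log n)^{2p+8}}n.$$

*Proof.* Given in Appendix B. □

**Theorem 2.** *For every integer $m\ge1$, every $L>0$ and every $(f,Q_0,G)$ satisfying Assumptions 1 to 3,*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ n^{\frac{2m}{2m+p}}\sup_{\mathcal P(\delta)}\operatorname{MISE}(\hat g)=\mathcal R^*.$$

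*Proof.* Given in Appendix B. □

**Remark 3.** Theorems 1 and 2 identify $\mathcal R^*$ as the exact local minimax constant. The estimator uses none of $m,L,f,Q_0,G$. It therefore exploits location-scale structure or similar categories when they are present, and it remains efficient when they are absent.

## 4 Relative Efficiency

Let $v_p$ be the volume of the unit ball in $\mathbb R^p$. In the leading cases $A$ has the form

$$A[s^2]=\frac{2v_p}{(2\pi)^p(\gamma+1)(\gamma+2)}\sum_z\int f(x,z)^{\gamma/2}s^2(x,z)\,dx,\qquad\gamma=\frac pm,\tag{8}$$

for an effective variance $s^2$. With one category, uniform design and $s^2=\sigma^2$, equations (7) and (8) give Pinsker's constant. Write $I(F)\in(0,\infty]$ for the Fisher information for location.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $G=\mathrm{Id}$.*

*(i) $A=A[s^2]$ with $s^2(x,z)=\sigma_\gamma^2(F_{x,z})$.*

*(ii) Let $F=F_{x,z}$ have variance $\sigma^2$. If $F$ is normal, then $\sigma_\gamma^2(F)=\sigma^2$ for all $\gamma$. Otherwise $\gamma\mapsto\sigma_\gamma^2(F)$ is strictly decreasing on $(0,\infty)$, with*

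$$\lim_{\gamma\to0}\sigma_\gamma^2(F)=\sigma^2,\qquad\lim_{\gamma\to\infty}\sigma_\gamma^2(F)=1/I(F).$$

*(iii) For estimators linear in $Y_1,\dots,Y_n$, with arbitrary design-dependent coefficients, Theorem 1 holds with $A[\sigma_0^2]$ in place of $A$. The asymptotic minimax efficiency of $\hat g$ relative to the best linear smoother is therefore at least*

$$\left(\frac{\sum_z\int f^{\gamma/2}\sigma_0^2\,dx}{\sum_z\int f^{\gamma/2}\sigma_\gamma^2(F_{x,z})\,dx}\right)^{2m/(2m+p)}.$$

*This exceeds one unless almost every $F_{x,z}$ is normal.*

*Proof.* Given in Appendix B. □

The next result measures the value of additional structure.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Assumption 3 holds in each of the following cases, so Theorems 1 and 2 apply.*

*(i) Location. Let $G$ project onto the functions constant in $\tau$, and let $I(F_{x,z})$ be finite and continuous in $x$. Then $A=A[s^2]$ with $s^2=1/I(F_{x,z})$.*

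*(ii) Location-scale. Let $Q_0=g_0+\sigma_0F_\varepsilon^{-1}$, where $\varepsilon$ has mean zero, variance one and an absolutely continuous density with $\int(1+y^2)(f_\varepsilon')^2/f_\varepsilon<\infty$. Let $\mathcal I$ be its information matrix for location and scale. Let $G$ project onto $\operatorname{span}\{1,F_\varepsilon^{-1}\}$ in each category. Then $A=A[c\,\sigma_0^2]$ for a constant $c$. If $\mathcal I_{12}=0$, then $c=1/\mathcal I_{11}$. Otherwise $1/\mathcal I_{11}<c<(\mathcal I^{-1})_{11}$.*

*(iii) Similar categories. Let $\mathcal D=\{0,\dots,\ell-1\}^r$, and suppose that $f$ and $Q_0'$ do not depend on $z$. Let $d(z,z')$ count disagreeing components, and for $0\le\lambda<1$ put*

$$(Gu)(\tau,z)=\{1+(\ell-1)\lambda\}^{-r}\sum_{z'}\lambda^{d(z,z')}u(\tau,z').$$

*Then $A$ equals its value in Theorem 3(i) multiplied by*

$$\left[\frac1\ell+\frac{\ell-1}\ell\Big(\frac{1-\lambda}{1+(\ell-1)\lambda}\Big)^{\gamma}\right]^r.$$

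*If (6) is restricted to weights that do not mix categories, the multiplier is one.*

*Proof.* Given in Appendix B. □

**Remark 4.** Case (ii) is the model of Huang and Lin (2018) without symmetry. Symmetry gives $\mathcal I_{12}=0$. When $\mathcal I_{12}\ne0$ and the scale is as rough as the mean, no estimator achieves the known-scale Cramér–Rao variance uniformly. Case (iii) shows that, in the balanced case, the gains from quantiles and from categories multiply.

**Remark 5.** The functional (2) can be computed. By convexity and Lemma 1, $\psi$ minimizes $s\operatorname{Var}\psi(Y)+\mathbb E(\psi'(Y)-1)^2$ whenever

$$\{1-\psi'(y)\}F'(y)=s\int_y^\infty(\psi-\mathbb E\psi)\,dF.$$

Take $s=a(1+a)$ with $a>0$. For the standard exponential law the solution is $\psi'=e^{-ay}$, which gives

$$t^2=\frac{2a^2}{(1+a)(1+2a)},\qquad V_F(t)=\frac1{(1+a)^2(1+2a)}.$$

For the standard Laplace law it is $\psi'=e^{-a|y|}/(1+a)$, which gives

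$$t^2=\frac{a^2(5+2a)}{(1+a)^2(1+2a)},\qquad V_F(t)=\frac2{(1+a)^3(1+2a)}.$$

Since $\sigma_2^2=6\int V_F\,d(t^2)$, elementary integration yields Table 1.

Table 1: Noise levels relative to the variance when $p=2m$.

| Error law | $\sigma_2^2/\sigma^2$ | $1/(I\sigma^2)$ |
|---|---|---|
| Normal | $1$ | $1$ |
| Laplace | $192\log2-661/5\approx0.884$ | $0.5$ |
| Exponential | $24\log2-16\approx0.636$ | $0$ |

**Remark 6.** The gain can be arbitrarily large. Let $F=(1-\epsilon)N(0,1)+\epsilon N(0,s^2)$ with $\epsilon<1/2$. Winsorizing at the quantiles $\epsilon$ and $1-\epsilon$ is feasible in (3) when $t^2\ge2\epsilon$, and its variance stays bounded as $s\to\infty$. Hence

$$\limsup_{s\to\infty}\sigma_\gamma^2/\sigma^2\le\tfrac12(\gamma+1)(\gamma+2)(2\epsilon)^{\gamma/2}.$$

## 5 Conclusions

We have found the exact local minimax constant for mean regression with smooth quantile curves and mixed covariates. Without further structure, the noise level of a non-normal law lies strictly between its inverse Fisher information and its variance. It falls as dimension grows relative to smoothness. Least squares cross-validation attains the bound adaptively. The results are asymptotic and concern integer smoothness and a fixed number of categories. The candidate space in Section 3 is large at moderate sample sizes, and we make no claim about its performance there.

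## Appendix A Lemmas

Assumptions 1, 2(i)–(ii) and 3 are in force throughout. The letter $C$ denotes constants that do not depend on $n$.

**Lemma 1.** *Fix $(x,z)$. Let $\psi\in L^2(0,1)$ have mean zero and be locally absolutely continuous, with $\psi'=wQ_0'$ for some $w\in L^2$. There are compactly supported weights $w_k$ such that $w_k\to w$ and $\psi_{w_k}\to\psi$ in $L^2$. In particular, the influence functions of compactly supported weights are dense among mean-zero functions in $L^2$.*

*Proof.* Since $\psi\in L^2$, there are $s_k\downarrow0$ and $\bar s_k\uparrow1$ with $s_k\psi(s_k)^2\to0$ and $(1-\bar s_k)\psi(\bar s_k)^2\to0$. Hold $\psi$ constant outside $[s_k,\bar s_k]$ and center it. The result converges to $\psi$ in $L^2$ and is the influence function of $w1_{[s_k,\bar s_k]}$.

On functions supported in a fixed compact interval, $w\mapsto\psi_w$ is continuous from $L^2$ to $L^\infty$. We may therefore pass to dyadic step functions. For the last assertion, take $\psi$ smooth with compactly supported derivative. □

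**Lemma 2.** *Every finite-dimensional space of functions that are smooth and compactly supported in $\tau$ is regular.*

*Proof.* The bound on derivatives is immediate. Let $v$ be a vector of basis functions and, for small $\theta$, let $F_\theta$ be the inverse of $Q_\theta=Q_0+\theta^Tv$. The root density $(Q_\theta')^{-1/2}\circ F_\theta$ depends on $\theta$ only on a compact interval inside the support.

On a slightly larger interval, $F_\theta$ is a $C^1$ family of diffeomorphisms with $\partial_\theta F_\theta=-(v/Q_\theta')\circ F_\theta$. Also $\theta\mapsto(Q_\theta')^{-1/2}$ is $C^1$ into $\mathcal H^1$ of the corresponding interval of ranks. Composition of an $\mathcal H^1$ function with such a family is differentiable in $L^2$. The chain rule therefore gives differentiability in quadratic mean, with score $-(v/Q_\theta')'$ as a function of the rank. This score is continuous in $(x,\theta)$ as an element of $L^2$, by Assumption 2(i). □

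Let $\mathcal U=G^{-1}C_c^\infty$ in case (a) of Assumption 3, and $\mathcal U=H$ in case (b). For $u\in\mathcal U$, define $S_xu\in H$ as $f(x,z)^{1/2}$ times the score at $Q_0(\cdot|x,z)$ in direction $Gu$, written as a function of the rank.

For a finite tuple $\mathbf u=(u_j)$ in $\mathcal U$, put $|\mathbf u|^2=\sum_j\|u_j\|^2$. Let $T_x$ be the matrix with columns $D_x^{1/2}MGu_j$, and let $J_x$ be the Gram matrix of the $S_xu_j$. Define

$$\beta_x(\mathbf u)=\operatorname{tr}\big[T_x(\mathrm{Id}+J_x)^{-1}T_x^T\big]=\min_\Psi\Big\{\|\Psi\|_{HS}^2+\sum_j\big|(D_x^{1/2}MG-\Psi S_x)u_j\big|^2\Big\}.\tag{9}$$

Here $\Psi:H\to\mathbb R^{\mathcal D}$ ranges over matrices of mean-zero $L^2$ functions, with the Hilbert–Schmidt norm. The second equality is the ridge regression formula. The first expression shows that $\beta_x(\mathbf u)$ is continuous in $x$.

Given tuples $\mathbf u^i$ and probabilities $\lambda_i$, their *mixture* is the concatenation of the tuples $\lambda_i^{1/2}\mathbf u^i$. Both $|\mathbf u|^2$ and the expression in braces are affine under mixing. Hence $\beta_x$ is concave under mixing.

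**Lemma 3.** *For every $x$ and $t>0$, $\ \sup_{\mathbf u}\{\beta_x(\mathbf u)-t^2|\mathbf u|^2\}\ge V_x(t)$.*

*Proof.* We may assume that the supremum is finite. Let $c$ be any larger number, and let $\Lambda(\Psi,\mathbf u)$ be the expression in braces in (9) minus $t^2|\mathbf u|^2$.

The sets $\{\Psi:\Lambda(\Psi,\mathbf u)\le c\}$ are weakly compact. Suppose that $k$ of them have empty intersection. Separation in $\mathbb R^k$ then gives a convex combination of the $k$ convex functions $\Lambda(\cdot,\mathbf u^i)$ that is everywhere at least $c$. This combination is $\Lambda(\cdot,\mathbf u)$ for a mixture $\mathbf u$, which contradicts the choice of $c$. So some $\Psi$ lies in all the sets. Taking $\mathbf u=0$, and then large multiples of a single $u$, gives

$$\|\Psi\|_{HS}^2\le c,\qquad|(D_x^{1/2}MG-\Psi S_x)u|\le t\|u\|\quad(u\in\mathcal U).\tag{10}$$

For $W\in\mathcal W$ with compactly supported entries, let $\Psi_W$ have entries $\{f(x,z)/f(x,z')\}^{1/2}\psi_{w_{zz'}}(\cdot|x,z')$. Then

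$$\|\Psi_W\|_{HS}^2=\operatorname{var}_x(W),\qquad\Psi_WS_x=D_x^{1/2}WG\quad\text{on }\mathcal U.\tag{11}$$

To verify the second identity, note that $\psi_w\circ F_{x,z'}$ is bounded and Lipschitz, with derivative $w\circ F_{x,z'}$. Differentiate its expectation under the quantile function $Q_0+\theta v$ at $\theta=0$. Dominated convergence gives $\int wv$, while differentiability in quadratic mean gives the inner product of $\psi_w$ with the score.

It now suffices to find such $W_k$ with $\Psi_{W_k}\to\Psi$ and with $\Psi_{W_k}S_x\to\Psi S_x$ in operator norm. Since $\mathcal U$ is dense and $V_x$ is continuous, (10) and (11) then give $V_x(t)\le c$.

In case (b), $S_x$ factors through the range of $G$ and is bounded. The density assertion of Lemma 1 supplies the $W_k$.

In case (a), write the entries of $\Psi$ as $\{f(x,z)/f(x,z')\}^{1/2}\psi_{zz'}$. By (10), Lemma 2 and the invertibility of $G$, the functional $v\mapsto-\int\psi_{zz'}(v/Q_0')'$ is bounded in the $L^2$ norm on $C_c^\infty$. It thus equals $\int w_{zz'}v$ for some $w_{zz'}\in L^2$. The identity extends to compactly supported $v\in\mathcal H^1$. Taking $v=\chi Q_0'$ with $\chi\in C_c^\infty$ shows that $\psi_{zz'}'=w_{zz'}Q_0'$. Lemma 1 approximates $\psi_{zz'}$ and $w_{zz'}$ simultaneously, which gives both convergences. □

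A *simple field* is a tuple-valued function $\mathbf u(x,\omega)$ that is constant on each of finitely many dyadic cubes in $[0,1]^p\times\mathbb R^p$ and zero elsewhere. Put

$$\mathcal B(\mathbf u)=\iint\beta_x(\mathbf u(x,\omega))\frac{d\omega\,dx}{(2\pi)^p},\qquad\mathcal E(\mathbf u)=\iint|\omega|^{2m}|\mathbf u(x,\omega)|^2\frac{d\omega\,dx}{(2\pi)^p}.$$

**Lemma 4.** *For every $c<\mathcal R^*$ there is a simple field with $\mathcal E<L^2$ and $\mathcal B>c$.*

*Proof.* Fix $a>0$. On each dyadic cube of level $k$, consider

$$\sup_{\mathbf u}\ \inf_{(x,\omega)\in\text{cube}}\big\{\beta_x(\mathbf u)-|a\omega|^{2m}|\mathbf u|^2\big\}.$$

These step functions are nonnegative and increase with $k$. By continuity and Lemma 3, their limit is at least $V_x(|a\omega|^m)$ for $\omega\neq0$. Monotone convergence gives

$$\sup_{\text{simple fields}}(\mathcal B-a^{2m}\mathcal E)\ge Aa^{-p}.\tag{12}$$

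The function $\Phi(e)=\sup\{\mathcal B:\mathcal E\le e\}$ is nonnegative, nondecreasing and, by mixing, concave. If it is infinite somewhere, it is infinite for all $e>0$ and we are done. Otherwise it is continuous at $L^2$ and has a supergradient $s\ge0$ there. Every simple field then satisfies $\mathcal B-s\mathcal E\le\Phi(L^2)-sL^2$. For $a^{2m}>s$, (12) yields

$$\Phi(L^2)\ge sL^2+Aa^{-p}\ge\mathcal R^*-L^2(a^{2m}-s).$$

Let $a^{2m}\downarrow s$, and use continuity at $L^2$. □

The next two lemmas serve the upper bound. Consider the fits of Step 1 with degree $m-1$ and width $b$. For $W\in\mathcal W$, let $\hat Z_W(x)$ estimate $WQ(x)$ by applying the constant part of each weight to $\bar g$ and the step part to $\hat Q$. Let $\Pi_b$ be the $L^2(dx)$ projection onto these piecewise polynomials, with kernel $\pi_b$. Let $\zeta_i(W)\in\mathbb R^{\mathcal D}$ have $z$th entry $\psi_{w_{z,X_i^d}}(U_i|X_i)/f(X_i)$.

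**Lemma 5.** *Let Assumption 2(iii) also hold. Fix $W\in\mathcal W$, and let $b\asymp n^{-1/(2m+p)}$ and $\delta_n\to0$. For fits based on $n$ observations, uniformly over $\mathcal P(\delta_n)$,*

$$\mathbb E\int\Big|\hat Z_W(x)-\Pi_bWQ(x)-\frac1n\sum_i\pi_b(x,X_i^c)\zeta_i(W)\Big|^2dx=o(b^{2m}).$$

*Proof.* The Bramble–Hilbert lemma, applied to each coordinate in $H$, gives

$$\int\|Q-\Pi_bQ\|^2dx\le Cb^{2m}\int\|\nabla^mQ\|^2dx\le Cb^{2m}.\tag{13}$$

Put $N=nb^p\asymp b^{-2m}$. Fix a bin $B$ with center $x_B$ and a category $z$, and let $\iota_i=1\{X_i^c\in B,X_i^d=z\}$. Let $P$ be a rescaled fixed polynomial basis with $b^{-p}\int_BPP^T=\mathrm{Id}$, and let $P_i=P(X_i^c)$. All bounds below are uniform over bins, over $\mathcal P(\delta_n)$ and over $\tau$ in a compact subinterval of $(0,1)$.

*Quantile fits.* On $B$, write $Q(\tau|\cdot,z)=P^T\theta_0+r$ with $\int_BPr=0$, and put $\rho^2=b^{-p}\int_Br^2$. By (5) and the continuity of $Q_0$, $\sup|r|\to0$ uniformly. Choose $t_n\to0$ with $t_n\ge N^{-1/8}$ and $\sup|r|=o(t_n)$. Define

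$$\kappa=\frac{f(x_B,z)}{Q_0'(\tau|x_B,z)},\qquad t^*=\frac1{\kappa N}\sum_i\iota_iP_i\big(\tau-1\{U_i\le\tau\}\big).$$

Then $\kappa$ is bounded above and away from zero, and $\mathbb E|t^*|^4=O(N^{-2})$. A subgradient of the normalized check loss at $\theta_0+t$ is

$$\Gamma(t)=\frac1N\sum_i\iota_iP_i\big(1\{Y_i\le P_i^T(\theta_0+t)\}-\tau\big).$$

Within $O(t_n)$ of $Q(\tau|x,z)$, the conditional density of $Y$ times $f(x,z)$ equals $\kappa+o(1)$, by (5). Hence, for $|t|\le t_n$,

$$\mathbb E\{\Gamma(t)+\kappa t^*\}=b^{-p}\int_BP\,(\kappa+o(1))(P^Tt-r)\,dx=\kappa t+o(|t|+\rho).$$

Let $\Delta$ be the supremum over $|t|\le t_n$ of the deviation of $\Gamma(t)+\kappa t^*$ from its mean. Each coordinate of a summand is a fixed function times the indicator of the symmetric difference between a half-space in $(Y,P)$ and a fixed set. These form a VC-subgraph class of bounded index, with envelope $e_i=C\iota_i1\{|Y_i-Q(\tau|X_i)|\le Ct_n\}$. For such classes and $k=2,4$,

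$$\mathbb E(N\Delta)^k\le C\,\mathbb E\Big(\sum_ie_i^2\Big)^{k/2};$$

see van der Vaart and Wellner (1996, Theorem 2.14.1). Thus $\mathbb E\Delta^2=O(t_n/N)$ and $\mathbb E\Delta^4=O(N^{-2})$.

We have shown that, for some deterministic $\epsilon_n\to0$,

$$|\Gamma(t)-\kappa(t-t^*)|\le\epsilon_n(|t|+\rho)+\Delta\qquad(|t|\le t_n).$$

Put $d=4\kappa^{-1}\{\epsilon_n(|t^*|+\rho)+\Delta\}+1/N$. For large $n$, on the event $|t^*|+d\le t_n$, we have $(t-t^*)^T\Gamma(t)>0$ whenever $|t-t^*|=d$. By convexity, every minimizer is then within $d$ of $\theta_0+t^*$, and truncation is inactive.

The complementary event has probability $O(N^{-2}t_n^{-4})=O(N^{-3/2})$. On it, the squared error is at most $C(\log^2n+|t^*|^2)$. Therefore

$$\mathbb E\sup_B\big|\hat Q(\tau|\cdot,z)-P^T(\theta_0+t^*)\big|^2=o(\rho^2+1/N).\tag{14}$$

*Least squares fits.* Define $\theta_0,r,\rho$ from $g(\cdot,z)$ in the same way, and let

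$$t^*=\{f(x_B,z)N\}^{-1}\sum_i\iota_iP_i\psi_1(U_i|X_i).$$

By (5), $Y_i-g(X_i)-\psi_1(U_i|X_i)$ has conditional mean zero and conditional variance $O(\delta_n^2)$. Also $N^{-1}\sum_i\iota_iP_ir(X_i^c)$ has mean $o(\rho)$ and variance $O(\rho^2/N)$. By fourth moments, $N^{-1}\sum_i\iota_iP_iP_i^T=f(x_B,z)\mathrm{Id}+o(1)$ outside an event of probability $O(N^{-3/2})$.

Rosenthal's inequality and Assumption 2(ii) make $N|t^*|^2$ uniformly integrable. Finally, truncation is 1-Lipschitz and moves $P^T(\theta_0+t^*)$ by at most $C|t^*|1\{|t^*|>1\}$. The normal equations now give (14) with $\bar g$ in place of $\hat Q$.

In both cases, replacing $x_B$ by $X_i^c$ in the summands of $t^*$ changes it by $o(1/N)$ in mean square. Integrate over $\tau$ against the weights, sum over bins and use (13). □

For a cube $R$, let $D_R=\operatorname{diag}\{\sup_{x\in R}f(x,z)\}$. Write $\widetilde K(\omega)=\int K(y)e^{-i\omega^Ty}dy$.

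**Lemma 6.** *For every $\epsilon>0$ there is a finite dyadic partition of $[0,1]^p$ with the following property. Each of its cubes $R$ has finitely many $W_j\in\mathcal W$ and even, compactly supported dyadic step kernels $K_j$ such that $W_R(\omega)=\sum_j\widetilde K_j(\omega)W_j$ satisfies*

$$\|W_R(\omega)-M\|\le C\min(1,|\omega|^{m+1}),\qquad\|D_R^{1/2}(W_R(\omega)-M)G\|\le(1+\epsilon)|\omega|^m,\tag{15}$$

*and*

$$\sum_R\int_R\int_{\mathbb R^p}\operatorname{var}_x\Big(\sum_jK_j(y)W_j\Big)dy\,dx<A+\epsilon.\tag{16}$$

*Proof.* Define $V_R$ as in (6), using $D_R$ and $\sup_{x\in R}\operatorname{var}_x$. These functions are uniformly bounded, and $W=0$ is feasible for all $t$ beyond a common $\bar t$. For $t>0$, a feasible $W$ in (6) becomes strictly feasible when moved slightly toward $M$. Continuity in $x$ therefore gives $V_R(t)\to V_x(t)$ as $R$ shrinks to $x$. By dominated convergence, some partition satisfies

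$$(2\pi)^{-p}\sum_R|R|\int V_R(|\omega|^m)d\omega<A+\epsilon.$$

Fix a small $\alpha>0$. Let $W_0=M$. For $j\ge1$, let $W_j$ be feasible and within $\alpha$ of optimal for $V_R(j\alpha)$, with $W_j=0$ when $j\alpha\ge\bar t$. Take a smooth radial partition of unity $(\varphi_j)_{j\ge0}$ with $\varphi_j$ supported in $\{j\alpha\le|\omega|^m\le(j+2)\alpha\}$.

The function $\sum_j\varphi_j(\omega)W_j$ has compact support and equals $M$ near zero. By convexity, it satisfies the second bound in (15) with factor one. Its variance is uniformly bounded, and is at most $V_R(|\omega|^m-2\alpha)+\alpha$ when $|\omega|^m>2\alpha$. For small $\alpha$, Plancherel's identity gives (16) for the Schwartz kernels $K_j^0$ whose transforms are $\varphi_j$.

Approximate each of the finitely many relevant $K_j^0$ by a compactly supported dyadic step function $K_j$ in the norm $\|K\|_2+\int(1+|y|^m)|K|$. Add small multiples of fixed step functions dual to the monomials, so that all moments up to order $m$ agree, and then symmetrize. Taylor's formula bounds $|\widetilde K_j-\varphi_j|$ both by $C|\omega|^{m+1}$ and by an arbitrarily small multiple of $|\omega|^m$. This gives (15), and the strict inequality (16) is preserved. □

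## Appendix B Proofs

*Proof of Theorem 1.* Fix $c<\mathcal R^*$, a field $\mathbf u$ from Lemma 4 and $\epsilon\in(0,1/2)$. Choose $\chi\in C_c^\infty((0,1)^p)$ with $0\le\chi\le1$ and $\int\chi\ge1-\epsilon$. Choose a symmetric, compactly supported $C^1$ density with variance at most one and Fisher information at most $1+\epsilon$. A smoothly cut-off normal density will do.

Let $h=n^{-1/(2m+p)}$, so that $(nh^p)^{-1}=h^{2m}$. Let $K$ be a large constant. Partition $[0,1]^p$ into cubes $B$ of side $s\sim Kh$, with centers $x_B$, refining the partition of the field.

The functions $e_k(y)=\cos(2\pi k^Ty)+\sin(2\pi k^Ty)$, $k\in\mathbb Z^p$, are orthonormal on the unit cube and satisfy $e_k^2\le2$. Let $e_{B,k}$ be the $L^2$-normalized copy of $e_k$ on $B$, and let $\chi_B$ be the copy of $\chi$. With $(u_{B,k,j})_j=\mathbf u(x_B,2\pi k/K)$, define

$$u_\theta(x)=n^{-1/2}\sum_{B,k,j}\theta_{B,k,j}\,\chi_B(x)e_{B,k}(x)\,u_{B,k,j},\qquad Q_\theta=Q_0+Gu_\theta.$$

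Let the coordinates of $\theta$ be independent, with the chosen density.

*The prior concentrates on the class.* Each cube contributes a bounded number of terms. So $u_\theta(x)$ lies in a fixed finite-dimensional subspace of $\mathcal U$ and is uniformly $O(h^m)$. By regularity, for large $n$ every $Q_\theta$ is a quantile function satisfying (5).

Leibniz's rule gives $\|\nabla^m(\chi e_k)\|_2\le|2\pi k|^m+C_\chi(1+|k|)^{m-1}$. Consequently,

$$\limsup_n\mathbb E\int\|\nabla^mu_\theta\|^2dx\le\int K^{-p}\sum_k|\mathbf u(x,2\pi k/K)|^2\big\{|2\pi k/K|^{2m}+O(1/K)\big\}dx.$$

The right side tends to $\mathcal E(\mathbf u)$ as $K\to\infty$, so it is below $L^2$ for large $K$. The integral on the left is a sum of $s^{-p}$ independent terms, each $O(s^p)$. By Hoeffding's inequality, (4) fails with prior probability at most $\exp(-h^{-p}/C)$.

The regression functions under the prior are uniformly bounded, so we may truncate the estimator and assume that the loss is bounded. The minimax risk is then at least the Bayes risk minus $o(h^{2m})$.

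*The Bayes risk.* By the continuity of $f$ and Bessel's inequality,

$$\|\tilde g-g\|_f^2\ge(1-o(1))\sum_{B,k}\Big|D_{x_B}^{1/2}\int(\tilde g-g)e_{B,k}\,dx\Big|^2.$$

We use the van Trees inequality in the following form; see Gassiat and Stoltz (2024, Theorem 12). Suppose that a model is differentiable in quadratic mean with bounded information $J(\theta)$, and that the prior has a compactly supported $C^1$ density with finite information $J_\pi$. Then the quadratic Bayes risk for an affine target with slope $T$ is at least $\operatorname{tr}[T(J_\pi+\mathbb EJ(\theta))^{-1}T^T]$.

Apply this to the block $\theta_{B,k}$, with the other blocks fixed. Differentiability of the joint law follows from regularity and dominated convergence. The target $D_{x_B}^{1/2}\int ge_{B,k}$ has slope $n^{-1/2}(\int\chi e_k^2)T_{x_B}$, and $\int\chi e_k^2\ge1-2\epsilon$. Since $\int\chi_B^2e_{B,k}^2\le1$, continuity of the information bounds the sample information by $J_{x_B}+o(1)\mathrm{Id}$. The Bayes risk is therefore at least

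$$(1-o(1))\frac{(1-2\epsilon)^2}{1+\epsilon}\cdot\frac1n\sum_{B,k}\beta_{x_B}\big(\mathbf u(x_B,2\pi k/K)\big).$$

Now $1/n\sim h^{2m}s^pK^{-p}$. After division by $h^{2m}$, the last factor is thus asymptotically a Riemann sum. It tends to $\mathcal B(\mathbf u)>c$ as $n\to\infty$ and then $K\to\infty$. Let $\epsilon\downarrow0$ and $c\uparrow\mathcal R^*$. □

*Proof of Proposition 1.* By convexity it suffices to treat one fold. Condition on the other folds. Let $n_v$ be the size of the fold, $\|\cdot\|_v$ its empirical norm, and $J=1+\dim\mathcal F_v$. Least squares is an orthogonal projection, and truncation reduces the error. Hence

$$\mathbb E\|\hat g_v-g\|_v^2\le\inf_{\phi\in\mathcal F_v}\|\phi-g\|_f^2+J\log^2n/n_v.$$

Let $\mathcal G$ consist of the squared differences between $g$ and truncated elements of $\mathcal F_v$. Its members take values in $[0,B]$ with $B=4\log^2n$. The truncated class has pseudo-dimension at most $J$. The empirical $L^1$ covering numbers of $\mathcal G$ are therefore bounded by a function $\mathcal N$ with $\log\mathcal N(r)\le CJ\log(2+B/r)$.

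The ratio inequality of Haussler (1992) states that, for $0<\alpha<1$, $\nu>0$ and an absolute constant $c>0$,

$$\Pr\big\{\exists\,l\in\mathcal G:\ |P_{n_v}l-Pl|>\alpha(\nu+P_{n_v}l+Pl)\big\}\le4\,\mathcal N(\alpha\nu/8)\,e^{-c\alpha^2\nu n_v/B}.$$

Integrating over $\nu\ge C_\alpha BJ\log n/n_v$ gives

$$\mathbb E\sup_{l\in\mathcal G}\{(1-\alpha)Pl-(1+\alpha)P_{n_v}l\}\le C_\alpha' BJ\log n/n_v.$$

Choose $\alpha$ with $(1+\alpha)/(1-\alpha)=1+\epsilon$, and use $J=O(q^{2p+4})$ and $n_v\asymp n/q$. □

*Proof of Theorem 2.* In view of Theorem 1, it suffices to prove the upper bound along every sequence $\delta_n\to0$. By (5), the conditional means and variances are uniformly bounded, so Proposition 1 applies. We therefore need only exhibit a good element of $\mathcal F_v$. The training sample has size $n(1+o(1))$, and we write $n$ for it.

The operator $G$ has closed range. Projecting $u$ onto the orthogonal complement of its kernel preserves (4), and (5) then bounds $\int\|u\|^2$. By interpolation, we may assume that $u$ is bounded in $\mathcal H^m$.

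Fix $a,\epsilon>0$ and take the objects in Lemma 6. Fix $k$ large enough that all the kernels are constant on dyadic cubes of side $2^{-k}$. Choose $b$ from Step 1 so that $h=2^kb\sim an^{-1/(2m+p)}$, and put $K_{j,h}=h^{-p}K_j(\cdot/h)$. Let $R^\circ$ be the union of the cubes of side $1/q$ in $R$ that do not touch its boundary. Define

$$\phi=\sum_jK_{j,h}*\hat Z_{W_j}\quad\text{on each }R^\circ,\qquad\phi=\hat Z_M\quad\text{elsewhere}.$$

For large $n$ we have $\phi\in\mathcal F_v$, and the convolutions on $R^\circ$ involve only points of $R$. Below, $C_1$ denotes constants that do not depend on $k$.

*The boundary strips.* Their measure is $O(1/q)$. By Lemma 5 and (13), they contribute at most

$$C_1b^{2m}+O\big(1/(qnb^p)\big)+o(b^{2m})=(C_1+o(1))b^{2m}.$$

*Decomposition on $R^\circ$.* By Lemma 5, up to a remainder with expected squared norm $o(h^{2m})$,

$$\phi-g=\Big\{\sum_jK_{j,h}*W_jQ-MQ\Big\}+\sum_jK_{j,h}*(\Pi_b-\mathrm{Id})W_jQ+\frac1n\sum_{i,j}\xi_j(X_i^c)\zeta_i(W_j),\tag{17}$$

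where, at the point $x$, $\xi_j=\Pi_b[K_{j,h}(x-\cdot)]$. The first two terms are deterministic and the third has mean zero. By (13) and Young's inequality, the second has norm at most $C_1b^m$.

*The first term.* Choose a smooth $\chi$, supported in $R$ and with values in $[0,1]$, that equals one within $1/(2q)$ of $R^\circ$. We may take its derivatives of order $l$ to be $O(q^l)$. On $R^\circ$, the first term results from applying the Fourier multiplier $W_R(h\omega)-M$ to $G(\chi u)+\chi Q_0$. By (15),

$$\|D_R^{1/2}(W_R(h\omega)-M)G\|\le h^m|\omega|^m\min(1+\epsilon,Ch|\omega|).$$

Write $\nabla^m(\chi u)=\chi\nabla^mu+e$. The term $e$ involves derivatives of $u$ of order below $m$, so $\|\nabla e\|_{L^2}=O(q^{m+1})$. By Plancherel's identity, the contribution of $u$ has weighted norm at most

$$h^m\big\{(1+\epsilon)\|\nabla^mu\|_{L^2(R)}+O(hq^{m+1})\big\}.$$

For $Q_0$, the multiplier is bounded by $Ch^m|\omega|^m\min(1,h|\omega|)$. Moreover, $\chi\nabla^mQ_0$ converges in $L^2$ to the fixed function $1_R\nabla^mQ_0$. The same decomposition and dominated convergence show that this contribution is $o(h^m)$. Summing squares over $R$, the first term of (17) has weighted norm at most $\{(1+\epsilon)L+o(1)\}h^m$.

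*The third term.* After multiplication by $D_x^{1/2}$, its second moment at $x$ is

$$\frac1n\int\xi(x')^T\Sigma(x,x')\xi(x')\,dx'.$$

Here $\xi=(\xi_j)$, and $\Sigma$ is a continuous positive semidefinite matrix that does not depend on $Q$. By the definition of $\zeta_i$, it satisfies $c^T\Sigma(x,x)c=\operatorname{var}_x(\sum_jc_jW_j)$.

The function $\xi$ is supported within $O(h)$ of $x$, and $\int|\xi|^2=O(h^{-p})$. Replacing $\Sigma(x,x')$ by $\Sigma(x,x)$ therefore costs $o(1/(nh^p))$. The projection $\Pi_b$ does not increase the integral of a fixed positive semidefinite quadratic form. By (16), the integrated variance is at most $(A+\epsilon+o(1))/(nh^p)$.

Combining these bounds gives

$$\limsup_nn^{\frac{2m}{2m+p}}\sup_{\mathcal P(\delta_n)}\mathbb E\|\phi-g\|_f^2\le\big[\{(1+\epsilon)L+C_12^{-km}\}^2+C_12^{-2km}\big]a^{2m}+(A+\epsilon)a^{-p}.$$

Apply Proposition 1, let $k\to\infty$ and then $\epsilon\to0$, and minimize over $a$. □

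*Proof of Theorem 3.* (i) Suppose, more generally, that $G$ acts on each category separately. Deleting the off-diagonal weights increases neither the variance nor the operator norm in (6). The norm of what remains is the largest of the norms of its blocks. So (6) splits into one problem per category.

For $G=\mathrm{Id}$, Lemma 1 and the substitution $w=\psi'\circ F^{-1}$ give

$$V_x(t)=\sum_zV_{F_{x,z}}\big(t/\sqrt{f(x,z)}\big),\qquad t>0.$$

In polar coordinates,

$$\int_{\mathbb R^p}V_F\big(|\omega|^m/\sqrt f\big)d\omega=v_pf^{\gamma/2}\int_0^1V_F(t)\,\gamma t^{\gamma-1}dt,\tag{18}$$

which gives (8).

(ii) The function $V_F^{1/2}$ is convex and vanishes at $t=1$. Hence $\varrho(t)=V_F(t)/(1-t)^2$ is continuous and nonincreasing on $(0,1)$. Equation (2) says that

$$\sigma_\gamma^2(F)=\mathbb E\varrho(T_\gamma),\qquad T_\gamma\sim\operatorname{Beta}(\gamma,3).\tag{19}$$

We first show that $\varrho(0+)=\sigma^2$. The choice $\psi(y)=y$ gives $V_F\le\sigma^2$. Conversely, if $\psi_k'\to1$ in $L^2(F)$, then $\psi_k(y)-\psi_k(\bar y)\to y-\bar y$ in the interior of the support. For an independent copy $\bar Y$ of $Y$, we have $\operatorname{Var}\psi_k(Y)=\frac12\mathbb E\{\psi_k(Y)-\psi_k(\bar Y)\}^2$. Fatou's lemma gives $\liminf\operatorname{Var}\psi_k(Y)\ge\sigma^2$.

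Next let $\varrho_*=\inf\{\operatorname{Var}\psi(Y):\mathbb E\psi'(Y)=1,\ \psi'\in L^2(F)\}$. Every feasible $\psi$ in (3) has $\mathbb E\psi'\ge1-t$, so $\varrho\ge\varrho_*$. If $\mathbb E\psi'=1$, then $s\psi$ is feasible at some $t=1-s+O(s^2)$ as $s\downarrow0$. Thus $\varrho(1-)=\varrho_*$.

By Huber (1981, Chapter 4, Theorem 4.2), $I(F)=\sup_{\psi\in C_c^1(\mathbb R)}(\mathbb E\psi')^2/\mathbb E\psi^2$. This gives $\varrho_*\le1/I(F)$. When $I(F)<\infty$, integration by parts and the Cauchy–Schwarz inequality give $(\mathbb E\psi')^2\le I(F)\operatorname{Var}\psi$ for compactly supported $\psi'$. Lemma 1 extends this to all $\psi$ under consideration. Hence $\varrho_*=1/I(F)$.

The classical inequality $\sigma^2I(F)\ge1$ is an equality exactly for normal laws. So $\varrho$ is constant exactly when $F$ is normal. The laws of $T_\gamma$ have strictly monotone likelihood ratio in $\gamma$, and converge to point masses at $0$ and $1$ as $\gamma\to0$ and $\gamma\to\infty$. The claims follow from (19).

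(iii) Restrict (4) to $u$ constant in $\tau$. The risk of a linear smoother depends only on the design and on the conditional means and variances. On this subclass it is therefore unchanged if each $F_{x,z}$ is replaced by the normal law with the same mean and variance.

The normal center satisfies Assumption 2(i)–(ii), and the projection onto functions constant in $\tau$ satisfies Assumption 3(b). By the splitting in (i), the problem in each category is to minimize $\int\psi_w^2$ subject to $|\int w-1|\le t$. By Lemma 1 its value is $(1-t)_+^2\varrho_*=(1-t)_+^2\sigma_0^2$. Apply Theorem 1 and (18). □

*Proof of Proposition 2.* Location and location-scale families with the stated finite information are differentiable in quadratic mean, so the ranges in (i) and (ii) are regular. In both cases, (6) splits by category as in the preceding proof.

(i) The problem in each category has value $(1-t)_+^2\varrho_*=(1-t)_+^2/I(F_{x,z})$. Apply (18).

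(ii) The functions $1$ and $F_\varepsilon^{-1}$ are orthonormal. By (11), the vector $y=(\int w,\int wF_\varepsilon^{-1})^T$ consists of the inner products of $\psi_w$ with the location and scale scores. Their Gram matrix is $\sigma_0^{-2}\mathcal I$. By Lemma 1, the problem in each category has value

$$\sigma_0^2\min\{y^T\mathcal I^{-1}y:\ |y-(1,0)^T|\le t\}.$$

Divide by $\sigma_0^2(1-t)^2$. As in the proof of Theorem 3(ii), the result is nonincreasing on $(0,1)$. Its limits are $(\mathcal I^{-1})_{11}$ at zero and $\min_{y_1=1}y^T\mathcal I^{-1}y=1/\mathcal I_{11}$ at one. They agree exactly when $\mathcal I_{12}=0$. The constant $c$ is the mean of this function under the $\operatorname{Beta}(\gamma,3)$ law.

(iii) Put $\rho=(1-\lambda)/\{1+(\ell-1)\lambda\}$. The symmetric matrix that defines $G$ has eigenvalues $\rho^j$ with multiplicities $\binom rj(\ell-1)^j$, $0\le j\le r$. In particular $G$ is invertible.

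Since $f$ and $Q_0'$ do not depend on $z$, an orthogonal change of basis in $\mathbb R^{\mathcal D}$ preserves $\mathcal W$, $M$, $D_x$ and $\operatorname{var}_x$. Diagonalizing $G$ and splitting gives

$$V_x(t)=\sum_{j=0}^r\binom rj(\ell-1)^j\,V_{F_{x,z}}\big(t/(\rho^j\sqrt f)\big).$$

By (18), the $j$th term acquires the factor $\rho^{j\gamma}$. The binomial theorem gives the stated multiplier.

Finally, suppose that $W$ is diagonal in the original basis. Average it over the translations of $\mathcal D$ modulo $\ell$, which commute with $G$. By convexity, neither the variance nor the constraint norm increases. The average has a common diagonal entry $w$. Since $\|G\|=1$, its constraint norm is $\sqrt f\,\|w-1\|_2$, exactly as when $\lambda=0$. □
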